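# How Accurate Is Robust Queueing? A Sharp Factor of Four for the GI/GI/1 Queue

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robust queueing estimates delay by its worst case over an uncertainty set that bounds partial sums of inter-arrival and service times. We ask how far such an estimate can be from the stochastic answer. We place each bound at a quantile of the corresponding sum and average the worst case over the quantile levels. For an initially empty first-come first-served GI/GI/1 queue whose inter-arrival and service times have finite means, we prove that the mean waiting time of every job, at every load, lies between this estimate and four times this estimate. The same holds in steady state for a stable queue, and the constant 4 is optimal. In steady state we also compare moments of every positive order, including the fractional moments that can stay finite under heavy tails. For order $0<r<1$ the loss is at most a factor $5+2/r$. Among queues whose inter-arrival times have decreasing failure rate, the optimal factor is exactly $(1+1/r)^{1+r}$. No universal factor exists for two stations in tandem, or for stationary dependent arrivals.

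*Key words:* Queueing Theory, Robust Optimization, Heavy Tails, Maximal Inequalities

## 1. Introduction

Since Lindley (1952), the waiting time in a single-server queue has been understood as the maximum of a random walk. The limit laws of probability describe the walk at one time, while the maximum depends on all times together. Bandi, Bertsimas and Youssef (2015) proposed a way around this difficulty. They turn the limit law of each partial sum into a linear constraint and maximize the delay over the resulting polyhedron. The closed forms they obtain resemble the bound of Kingman (1962), extend to heavy tails, and agree well with simulation once their parameters are fitted.

It is not clear why this should work. The usual justification of a robust model is that the data fall in the uncertainty set with high probability. Here the law of the iterated logarithm says the opposite: a long i.i.d. sequence with positive finite variance violates the square-root constraints with probability tending to one. This leads to our question. *If each constraint is calibrated separately, with no allowance for the number of constraints, how wrong can the robust answer be?*

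Earlier work addresses accuracy in three ways.

**(a) Larger sets.** Bertsimas, Gamarnik and Rikun (2011) build the iterated logarithm into the constraints. They obtain rigorous upper bounds, for certain networks as well, at the price of an iterated-logarithm factor in heavy traffic.

**(b) Asymptotic calibration.** Whitt and You (2018) use variance-based sets, which can describe dependent input, and prove asymptotic correctness in light and heavy traffic. You (2026) carries this program to queues with abandonment. These results require finite variances.

**(c) Averaging.** Bandi, Bertsimas and Youssef (2018) average worst cases over different degrees of conservatism to approximate transient behavior. We borrow this idea.

To our knowledge, no previous result bounds the ratio between a robust estimate and the true delay by one constant for all distributions, loads and horizons. We prove such a bound and find the best constant. Its core is the inequality

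$$
\mathbb E\max_{0\le k\le n}Y_k\ \le\ 4\int_0^\infty\max_{1\le k\le n}\mathbb P(Y_k>x)\,dx \tag{1}
$$

for a random walk $Y$ with integrable steps.

The integrand in (1) is a familiar *lower* bound on the tail of the maximum, used for example by Norros (1994). The closest upper bounds we know are those of Etemadi (1985) and Klass (1989). Etemadi's inequality involves $|Y_k|$, so under negative drift its right side is dominated by the drift. Klass compares the expected maximum with $\mathbb EY_n^+$ for walks of mean zero. Inequality (1) is one-sided and allows any drift. Our tools are classical: the Wiener–Hopf factorization and the formula of Kac (1954) and Spitzer (1956) for the expected maximum.

The paper is organized as follows.

**(a)** Section 2 defines the uncertainty sets and shows that the robust estimate is stochastically smaller than the waiting time.

**(b)** Section 3 proves the factor 4 for the mean, at every horizon.

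**(c)** Section 4 treats convex costs, fractional moments and tails in steady state. It also derives stochastic bounds from the closed form of Bandi et al. (2015).

**(d)** Section 5 proves optimality of the constants for the mean and for fractional moments under decreasing failure rate, and shows where the guarantee ends.

## 2. Proposed Framework

Jobs $0,1,2,\dots$ arrive at an empty first-come first-served queue. Job $i$ needs service $X_i$ and arrives $T_i$ time units after job $i-1$. Job $n$ waits

$$
W_n=\max_{0\le k\le n}\Big(\sum_{i=n-k}^{n-1}X_i-\sum_{i=n-k+1}^{n}T_i\Big). \tag{2}
$$

**Assumption 1.** *The sequences $(T_i)$ and $(X_i)$ are independent, and each is i.i.d. and nonnegative. Their means $1/\lambda$ and $1/\mu$ are finite and positive.*

This assumption is in force throughout, except in Section 5.2. Put $\rho=\lambda/\mu$, $\xi_i=X_i-T_i$ and $Y_k=\xi_1+\dots+\xi_k$, with $Y_0=0$. Then $W_n$ has the law of $\max_{k\le n}Y_k$. If $\rho<1$, the steady-state waiting time $W$ has the law of $\sup_kY_k$.

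### 2.1. Uncertainty Sets from Quantiles

For $u,v\in(0,1)$, let $q^s_k(u)$ be the $u$-quantile of $X_1+\dots+X_k$. Let $q^a_k(v)$ be the $(1-v)$-quantile of $T_1+\dots+T_k$, and set $q_0^s=q_0^a=0$. Define

$$
\mathcal U^s(u)=\Big\{\mathbf X\ge0:\sum_{i=n-k}^{n-1}X_i\le q_k^s(u),\ 1\le k\le n\Big\},
$$

$$
\mathcal U^a(v)=\Big\{\mathbf T\ge0:\sum_{i=n-k+1}^{n}T_i\ge q_k^a(v),\ 1\le k\le n\Big\}.
$$

Replacing the quantiles by their limit-law approximations $k/\mu+\Gamma_sk^{1/\alpha}$ and $k/\lambda-\Gamma_ak^{1/\alpha}$ gives the single-server sets of Bandi et al. (2015).

Both quantiles are nondecreasing in $k$, so all constraints can be made tight at once. The worst case of (2) is therefore $\max_{0\le k\le n}\{q_k^s(u)-q_k^a(v)\}$. With $U,V$ independent and uniform on $(0,1)$, the *robust estimate* is

$$
\widehat W_n=\max_{0\le k\le n}\{q_k^s(U)-q_k^a(V)\},\qquad \widehat W=\sup_n\widehat W_n .
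$$

### 2.2. The Robust Estimate as a Lower Bound

For $x\ge0$, let $G_n(x)=\max_{k\le n}\mathbb P(Y_k>x)$ and $G=\sup_nG_n$.

**Proposition 1.** *For all $n$ and $x\ge0$,*

$$
G_n(x)\le\mathbb P(\widehat W_n>x)\le\mathbb P(W_n>x).
$$

*If $\rho<1$, the same holds for $G$, $\widehat W$ and $W$.*

*Proof of Proposition 1.* The variable $q_k^s(U)-q_k^a(V)$ has the law of $Y_k$, which gives the first inequality.

For the second, let $A_k$ be random variables and let $q_k$ be nondecreasing functions such that $q_k(U)$ has the law of $A_k$. For constants $c_k$, the events $\{q_k(U)>c_k\}$ are nested. Hence

$$
\mathbb P(q_k(U)>c_k\text{ for some }k)=\sup_k\mathbb P(A_k>c_k)\le\mathbb P(A_k>c_k\text{ for some }k).
$$

Apply this to the service sums, conditionally on the inter-arrival times. Then apply it to the negated inter-arrival sums, conditionally on $U$. The last claim follows by letting $n\to\infty$. □

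So the averaged worst case is in fact optimistic. The rest of the paper measures by how much.

## 3. The Mean Waiting Time

We bound $\int G_n$ from below by selecting, for each level $x$, a single constraint index $k$. The selection is random and independent of the walk. It is designed so that the resulting integral can be evaluated exactly.

### 3.1. A Randomized Choice of Constraint

Let $(\tau_j,H_j)_{j\ge0}$ be the strict ascending ladder epochs and heights of $Y$. Here $\tau_0=H_0=0$, and $\tau_j=\infty$ if there is no $j$th epoch. Let $\eta=\inf\{k\ge1:Y_k\le0\}$ and $\chi=-Y_\eta$, with $\chi=0$ if $\eta=\infty$.

Fix $\theta\in(0,1)$. We use three further objects, independent of each other and of $Y$.

**(a)** An index $J$ with $\mathbb P(J=j)=(1-\theta)\theta^j$ for $j\ge0$.

**(b)** I.i.d. copies $(\eta_i,\chi_i)$ of $(\eta,\chi)$. Their partial sums are $R_i=\eta_1+\dots+\eta_i$ and $D_i=\chi_1+\dots+\chi_i$, with $R_0=D_0=0$.

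**(c)** Independent coin tosses with head probability $\theta$. We write $K_i$ for the number of heads before the $i$th tail.

Given $n$, define intervals

$$
I_i=\begin{cases}[D_{i-1},D_i)&\text{if }K_i+R_i\le n,\\ [D_{i-1},\infty)&\text{if }K_i+R_{i-1}\le n<K_i+R_i,\\ \varnothing&\text{if }n<K_i+R_{i-1}.\end{cases}
$$

If the second case occurs, all later intervals are empty. Thus the intervals are disjoint, and $I_i\ne\varnothing$ implies $K_i\le n$. At a level $x\in I_i$ we select the index $K_i$.

A *cost* is a nondecreasing, locally absolutely continuous function $\varphi$ on $\mathbb R$ that vanishes on $(-\infty,0]$.

**Proposition 2.** *For every bounded cost $\varphi$ and every finite $n$,*

$$
\mathbb E[\varphi(H_J);\ \tau_J\le n]=\mathbb E\sum_{i\ge1}\int_{I_i}\varphi'(Y_{K_i}-x)\,dx. \tag{3}
$$

*Consequently,*

$$
\mathbb E[H_J;\ \tau_J\le n]\le\int_0^\infty G_n(x)\,dx. \tag{4}
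$$

*Proof of Proposition 2.* We work with measures on $\mathbb Z_+\times\mathbb R$. Let $F$ be the law of $(1,\xi_1)$. Let $F_+$ and $F_-$ be the possibly defective laws of $(\tau_1,H_1)$ and $(\eta,Y_\eta)$. With $\delta$ the unit mass at the origin, the Wiener–Hopf factorization (Feller 1971, Chapter XVIII) states that

$$
\delta-F=(\delta-F_+)*(\delta-F_-).
$$

The mixture $Q=\theta F+(1-\theta)F_-$ therefore satisfies

$$
\delta-Q=\theta(\delta-F)+(1-\theta)(\delta-F_-)=(\delta-\theta F_+)*(\delta-F_-).
$$

Both $Q$ and $F_+$ are carried by times at least one, so their geometric series have finitely many terms at each time. Inverting gives

$$
\sum_{j\ge0}\theta^jF_+^{*j}=(\delta-F_-)*\sum_{m\ge0}Q^{*m}. \tag{5}
$$

Integrate $(1-\theta)f$ against (5), where $f(k,y)=\varphi(y)\mathbf 1\{k\le n\}$ and $f(\infty,y)=0$. The left side becomes the left side of (3).

For the right side, build a walk with step law $Q$ from the coin. On a head it takes the next step $(1,\xi)$ of $Y$, and on a tail it takes the next step $(\eta_i,-\chi_i)$. The right side is then the expected total decrease of $f$ over the tail steps:

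$$
\mathbb E\sum_{i\ge1}\big[f(K_i+R_{i-1},\,Y_{K_i}-D_{i-1})-f(K_i+R_i,\,Y_{K_i}-D_i)\big].
$$

In each of the three cases defining $I_i$, the $i$th term equals $\int_{I_i}\varphi'(Y_{K_i}-x)\,dx$. This proves (3).

Now take $\varphi(y)=\min(y^+,L)$ and condition on everything except $Y$. The right side of (3) is at most $\mathbb E\sum_i\int_{I_i}G_n(x)\,dx\le\int_0^\infty G_n$. Letting $L\to\infty$ gives (4). □

### 3.2. The Approximation Guarantee

It remains to choose $\theta$ so that the left side of (4) captures a quarter of the mean.

**Theorem 1 (Mean Waiting Time).** *Under Assumption 1, for every $\rho$ and every $n\ge1$,*

$$
\mathbb E\widehat W_n\ \le\ \mathbb EW_n\ \le\ 4\int_0^\infty G_n(x)\,dx\ \le\ 4\,\mathbb E\widehat W_n .
$$

*If $\rho<1$, the same inequalities hold in $[0,\infty]$ for $W$, $\widehat W$ and $G$.*

*Proof of Theorem 1.* The outer inequalities follow from Proposition 1. The steady-state case follows by monotone convergence. We prove the middle inequality for finite $n$, assuming $\mathbb P(\xi_1>0)>0$, since otherwise $W_n=0$.

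**(a) Increments of the mean.** By the Kac–Spitzer formula,

$$
\mathbb EW_n=\sum_{k=1}^nb_k,\qquad b_k=\frac{\mathbb EY_k^+}{k}>0.
$$

Taking positive parts in $kY_{k+1}=\sum_{i\le k+1}(Y_{k+1}-\xi_i)$ shows that $b_{k+1}\le b_k$.

**(b) An exact expression.** For $0<z<1$, with $z^\infty=0$, put $g_0=\mathbb Ez^{\tau_1}$ and $g_1=\mathbb E[z^{\tau_1}H_1]$. The running maximum increases only at ladder epochs, and the ladder increments are i.i.d. Hence

$$
\sum_{k\ge1}b_kz^k=\frac{g_1}{1-g_0},\qquad \mathbb E[z^{\tau_j}H_j]=j\,g_0^{j-1}g_1 .
$$

Let $\psi=\mathbb Ez^{\tau_J}=(1-\theta)/(1-\theta g_0)$. Then

$$
\mathbb E[z^{\tau_J}H_J]=\frac{\theta(1-\theta)g_1}{(1-\theta g_0)^2}=(\psi-\psi^2)\sum_{k\ge1}b_kz^k. \tag{6}
$$

Let $A,A'$ be independent copies of $\tau_J$. Let $M$ be independent of them, with $\mathbb P(M=n-k)=b_k/\mathbb EW_n$ for $1\le k\le n$. Summing the coefficients of $z^0,\dots,z^n$ in (6) gives

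$$
\mathbb E[H_J;\ \tau_J\le n]=\big[\mathbb P(A\le M)-\mathbb P(A+A'\le M)\big]\,\mathbb EW_n. \tag{7}
$$

**(c) Choice of $\theta$.** By (a), the mass function of $M$ is nondecreasing on $\{0,\dots,n-1\}$. So is its hazard rate $\mathbb P(M=m)/\mathbb P(M\ge m)$. It follows that

$$
\mathbb P(M\ge i+j)\le\mathbb P(M\ge i)\,\mathbb P(M\ge j)\qquad\text{for all }i,j\in\{0,1,\dots,\infty\}.
$$

Conditioning on $A$ and $A'$ shows that the bracket in (7) is at least $p-p^2$, where

$$
p=\mathbb P(A\le M)=(1-\theta)\sum_{j=0}^{n-1}\theta^j\,\mathbb P(\tau_j\le M).
$$

This polynomial in $\theta$ equals $1$ at $\theta=0$ and $0$ at $\theta=1$. Choose $\theta$ with $p=1/2$. Then (4) and (7) give $\mathbb EW_n/4\le\int_0^\infty G_n$. □

### 3.3. Implications and Insights

**(a) No fitted parameters.** The number $2\,\mathbb E\widehat W_n$ is always within a factor two of the mean waiting time. One formula covers light traffic, heavy traffic and transient overload, with or without finite variances.

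**(b) No union bound.** The proof of (1) used only that the steps are i.i.d. and integrable. Thus, if a nonnegative variable $Z$ stochastically dominates each $Y_k$ separately, then $\mathbb E\sup_kY_k\le4\,\mathbb EZ$. The number of constraints carries no further cost.

**(c) Several servers.** If jobs are assigned cyclically to $m$ servers, each server is a GI/GI/1 queue with inter-arrival time $T_1+\dots+T_m$, and Theorem 1 applies to it. This is the no-overtaking recursion from which Bandi et al. (2015) derive their multi-server worst case.

## 4. Steady-State Moments and Heavy Tails

Assume now that $\rho<1$. When service times have infinite variance, $\mathbb EW=\infty$, and Theorem 1 gives no finite estimate. We therefore compare general costs.

### 4.1. A Steady-State Identity

Let $\pi_0=\mathbb P(\tau_1=\infty)>0$. Let $\Lambda$ be a compound Poisson process with Lévy measure $\pi_0^{-1}\mathbb P(H_1\in\cdot\,,\ \tau_1<\infty)$, and let $\mathbf e$ be an independent unit exponential variable. Write

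$$
h(s)=\pi_0^{-1}\,\mathbb E[1-e^{-sH_1};\ \tau_1<\infty].
$$

Since $W$ is a geometric sum of ladder heights, its Laplace transform is $1/(1+h(s))$. We may therefore take $W=\Lambda(\mathbf e)$.

For $c>0$, put $W^{(c)}=\Lambda(\mathbf e/(1+c))$. Given the sizes of the jumps that make up $W$, each belongs to $W^{(c)}$ with probability $1/(1+c)$. Hence

$$
W^{(c)}\le W,\qquad \mathbb E[W^{(c)}\mid W]=\frac{W}{1+c}. \tag{8}
$$

We also pass to continuous time. Take two further independent Poisson processes: $N$ of rate one, and one of rate $\pi_0$ with points $0=\sigma_0<\sigma_1<\sigma_2<\cdots$. Define

$$
\widetilde Y_t=Y_{N(t)},\qquad \widetilde D_t=D_i\ \text{ for }\sigma_i\le t<\sigma_{i+1},\qquad \kappa(x)=\inf\{t:\widetilde D_t>x\}.
$$

The processes $\widetilde Y$ and $\widetilde D$ are independent. By Proposition 1,

$$
\mathbb P(\widetilde Y_t>x)\le G(x)\le\mathbb P(\widehat W>x)\qquad\text{for all }t,x\ge0. \tag{9}
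$$

**Proposition 3.** *If $\rho<1$, then for every cost $\varphi$ and every $c>0$,*

$$
\frac{c}{1+c}\,\mathbb E\varphi(W^{(c)})=\mathbb E\int_0^\infty\varphi'\big(\widetilde Y_{\kappa(x)/c}-x\big)\,dx. \tag{10}
$$

*Proof of Proposition 3.* By monotone convergence we may assume that $\varphi$ is bounded. Take $\theta=1/(1+c\pi_0)$. Then

$$
\mathbb E[e^{-sH_J};\ \tau_J<\infty]=\frac{1-\theta}{1-\theta(1-\pi_0-\pi_0h(s))}=\frac{c}{1+c}\cdot\frac1{1+h(s)/(1+c)}.
$$

So the left side of (3) tends to the left side of (10) as $n\to\infty$.

Since $\rho<1$, all $R_i$ are finite, $D_i\to\infty$, and almost surely only finitely many $Y_{K_i}$ are positive. The contribution of the unbounded interval in (3) is thus bounded and eventually zero. By bounded and monotone convergence, the right side of (3) tends to

$$
\mathbb E\sum_{i\ge1}\int_{D_{i-1}}^{D_i}\varphi'(Y_{K_i}-x)\,dx.
$$

Merging the points of $N$ with the points $\sigma_i/c$, $i\ge1$, produces a coin with head probability $\theta$. We may therefore take $K_i=N(\sigma_i/c)$. Finally, $\kappa(x)=\sigma_i$ on $[D_{i-1},D_i)$, which gives (10). □

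### 4.2. Convex Costs

**Theorem 2 (Convex Costs).** *If $\rho<1$, then for every convex cost $\varphi$,*

$$
\mathbb E\varphi(\widehat W)\le\mathbb E\varphi(W)\le2\,\mathbb E\varphi(2\widehat W)\le\mathbb E\varphi(4\widehat W).
$$

*Moreover, for $r\ge1$,*

$$
\mathbb EW^r\le\frac{(1+r)^{1+r}}{r^r}\,\mathbb E\widehat W^r .
$$

*Proof of Theorem 2.* For $\varphi(y)=(y-a)^+$ with $a\ge0$, equations (9) and (10) give

$$
\frac c{1+c}\,\mathbb E\varphi(W^{(c)})\le\int_a^\infty G(x)\,dx\le\mathbb E\varphi(\widehat W).
$$

Every convex cost is a positive mixture of these functions, so the comparison of the two ends holds for all convex costs. By (8) and Jensen's inequality,

$$
\mathbb E\varphi(W)\le\mathbb E\varphi\big((1+c)W^{(c)}\big)\le\frac{1+c}{c}\,\mathbb E\varphi\big((1+c)\widehat W\big).
$$

Take $c=1$ and use $2\varphi(y)\le\varphi(2y)$. For the moments, take $c=1/r$. The lower bound is Proposition 1. □

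### 4.3. Fractional Moments and Tails

Call a cost *concave* if it is concave on $[0,\infty)$. For such a cost, $\varphi(W^{(c)})\ge(W^{(c)}/W)\varphi(W)$ on $\{W>0\}$. By (8),

$$
\mathbb E\varphi(W^{(c)})\ge\frac{\mathbb E\varphi(W)}{1+c}.
$$

Now multiply (10) by $w(c)/c$, for a weight $w\ge0$, and integrate over $c$. The substitution $t=\kappa(x)/c$ yields

$$
\mathbb E\varphi(W)\int_0^\infty\frac{w(c)}{(1+c)^2}\,dc\ \le\ \int_0^\infty\mathbb E\Psi_t(\widetilde Y_t)\,\frac{dt}t, \tag{11}
$$

where

$$
\Psi_t(z)=\mathbb E\int_0^{z^+}w\big(\kappa(x)/t\big)\,\varphi'(z-x)\,dx .
$$

The next two theorems come from two choices of $w$.

**Theorem 3 (Concave Costs).** *If $\rho<1$, then for every concave cost $\varphi$ and every $\beta>1$,*

$$
\mathbb E\varphi(W)\le\frac{\beta+1}{\beta-1}\,\mathbb E\Big[2\log\beta\cdot\varphi(\widehat W)+\int_0^{\widehat W}\frac{\varphi(y)}y\,dy\Big]. \tag{12}
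$$

*In particular, for $0<r<1$ and $x>0$,*

$$
\mathbb E\widehat W^r\le\mathbb EW^r\le\Big(5+\frac2r\Big)\mathbb E\widehat W^r,
$$

$$
\mathbb P(W>x)\le\frac7x\int_0^x\mathbb P(\widehat W>y)\,dy+2\int_x^\infty\mathbb P(\widehat W>y)\,\frac{dy}y .
$$

*Proof of Theorem 3.* Let $w$ be the indicator of $(1/\beta,\beta)$. The integral on the left of (11) is then $(\beta-1)/(\beta+1)$.

If $w(\kappa(x)/t)=1$, then $\widetilde D_{t/\beta}\le x<\widetilde D_{\beta t}$. The increment of $\varphi$ over an interval of length at most $y$ is at most $\varphi(y)$. Thus, for $z\ge0$,

$$
\Psi_t(z)\le\overline\Psi_t(z):=\mathbb E\big[\varphi(\widetilde D_{\beta t}\wedge z);\ \widetilde D_{t/\beta}<z\big].
$$

The function $\overline\Psi_t$ is nondecreasing, so (9) gives $\mathbb E\Psi_t(\widetilde Y_t)\le\mathbb E\overline\Psi_t(\widehat W)$. We split it as

$$
\overline\Psi_t(z)=\mathbb E\big[\varphi(\widetilde D_{\beta t}\wedge z)-\varphi(\widetilde D_{t/\beta}\wedge z)\big]+\mathbb E\big[\varphi(\widetilde D_{t/\beta});\ \widetilde D_{t/\beta}<z\big]
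$$

and integrate each term against $dt/t$.

**(a)** For each $x$, the times $t$ with $\widetilde D_{t/\beta}\le x<\widetilde D_{\beta t}$ form the interval $[\kappa(x)/\beta,\beta\kappa(x))$. This interval has measure $2\log\beta$. The first term therefore integrates to $2\log\beta\cdot\varphi(z)$.

**(b)** Let $\nu(dy)=\int_0^\infty\mathbb P(\widetilde D_t\in dy)\,dt/t$ on $(0,\infty)$. For $i\ge1$, the Poisson probability of exactly $i$ points in $(0,t]$ integrates to $1/i$ against $dt/t$. By exchangeability, for every $a>0$,

$$
\int_{(0,a]}y\,\nu(dy)=\sum_{i\ge1}\frac1i\,\mathbb E[D_i;\ D_i\le a]=\sum_{i\ge1}\mathbb E[\chi_i;\ D_i\le a]\le a.
$$

The function $\mathbf 1\{y<z\}\varphi(y)/y$ is nonnegative and nonincreasing. Integrating over its level sets shows that the second term contributes

$$
\int_{(0,z)}\varphi\,d\nu\le\int_0^z\frac{\varphi(y)}y\,dy.
$$

This proves (12). For the remaining upper bounds, take $\beta=3$ and note that $4\log3<5$. Use $\varphi(y)=y^r$ for the moments. For the tail, use $\varphi(y)=y\wedge x$ and Markov's inequality. The lower bound is Proposition 1. □

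The inter-arrival times have *decreasing failure rate* if $\mathbb P(T_1>x)$ is log-convex on $[0,\infty)$. Poisson and hyperexponential arrivals are examples.

**Theorem 4 (Decreasing Failure Rate Arrivals).** *If $\rho<1$ and the inter-arrival times have decreasing failure rate, then for $0<r<1$,*

$$
\mathbb EW^r\le\Big(1+\frac1r\Big)^{1+r}\,\mathbb E\widehat W^r .
$$

*Proof of Theorem 4.* In (11), take $\varphi(y)=(y^+)^r$ and $w(c)=(c-r)^{-r}\mathbf 1\{c>r\}$. The main step is to show that $\Psi_t$ itself is nondecreasing.

**(a) A Laplace transform.** The Laplace exponent of $\widetilde D$ is $\Phi(s)=\pi_0(1-\mathbb Ee^{-s\chi})$. Since $\{\kappa(x)>u\}=\{\widetilde D_u\le x\}$,

$$
\int_0^\infty e^{-sx}\,\mathbb P(\kappa(x)>u)\,dx=\frac{e^{-u\Phi(s)}}s.
$$

Consequently,

$$
\int_0^\infty e^{-sx}\,\mathbb Ew(\kappa(x)/t)\,dx=\frac{\Phi(s)}s\int_0^\infty w(u/t)e^{-u\Phi(s)}\,du=\Gamma(1-r)\,t^r\,\frac{\Phi(s)^r}{s}\,e^{-rt\Phi(s)}.
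$$

The function $\Psi_t$ is the convolution of $x\mapsto\mathbb Ew(\kappa(x)/t)$ with $\varphi'$, whose transform is $\Gamma(1+r)s^{-r}$. Therefore

$$
\int_0^\infty e^{-sz}\Psi_t(z)\,dz=\frac{\Gamma(1-r)\Gamma(1+r)\,t^r}{s}\Big(\frac{\Phi(s)}s\Big)^re^{-rt\Phi(s)}. \tag{13}
$$

**(b) Monotonicity.** Write $\overline F_T(x)=\mathbb P(T_1>x)$. For $x\ge0$,

$$
\mathbb P(\chi>x)=\sum_{k\ge1}\mathbb E\big[\overline F_T(x+Y_{k-1}+X_k);\ \eta\ge k\big].
$$

On $\{\eta\ge k\}$ we have $Y_{k-1}\ge0$. So $\mathbb P(\chi>x)$ is a mixture of log-convex functions, and is itself log-convex. It is integrable, because $\mathbb E\chi=\mathbb E\eta\cdot|\mathbb E\xi_1|<\infty$.

A log-convex probability density on $(0,\infty)$ is infinitely divisible (Steutel 1970; Sato 1999, Section 51). Since

$$
\frac{\Phi(s)}s=\pi_0\int_0^\infty e^{-sx}\,\mathbb P(\chi>x)\,dx,
$$

the power $(\Phi(s)/s)^r$ is the Laplace transform of a finite positive measure. So is $e^{-rt\Phi(s)}$. By (13), $\Psi_t$ agrees almost everywhere with the distribution function of a positive measure.

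The density of $\kappa(x)$ is at most $\pi_0$, so $\mathbb Ew(\kappa(x)/t)$ is bounded in $x$. Its convolution with the locally integrable function $\varphi'$ is continuous. Hence $\Psi_t$ is nondecreasing everywhere.

**(c) The constant.** By (9), we may replace $\widetilde Y_t$ by $\widehat W$ in (11). From the definition of $\Psi_t$,

$$
\int_0^\infty\Psi_t(z)\,\frac{dt}t=z^r\int_0^\infty\frac{w(c)}c\,dc.
$$

The two beta integrals are

$$
\int_0^\infty\frac{w(c)}c\,dc=\frac{\Gamma(1-r)\Gamma(r)}{r^r},\qquad \int_0^\infty\frac{w(c)}{(1+c)^2}\,dc=\frac{\Gamma(1-r)\Gamma(1+r)}{(1+r)^{1+r}}.
$$

Their ratio is $(1+1/r)^{1+r}$. □

### 4.4. Implications and Insights

**(a) The closed form as a stochastic bound.** Fix $\alpha\in(1,2]$. Suppose that independent random variables $\Gamma_s$ and $\Gamma_a$ satisfy, for each $k$ separately,

$$
\frac{\sum_{i=1}^kX_i-k/\mu}{k^{1/\alpha}}\le_{\rm st}\Gamma_s,\qquad \frac{k/\lambda-\sum_{i=1}^kT_i}{k^{1/\alpha}}\le_{\rm st}\Gamma_a.
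$$

Such variables exist whenever the normalized sums are tight. Realize them as nondecreasing functions of $U$ and $V$. Then, almost surely,

$$
\widehat W\le\sup_{x\ge0}\Big\{(\Gamma_a+\Gamma_s)x^{1/\alpha}-\frac{1-\rho}\lambda x\Big\}=\frac{\alpha-1}{\alpha^{\alpha/(\alpha-1)}}\cdot\frac{\lambda^{1/(\alpha-1)}\big((\Gamma_a+\Gamma_s)^+\big)^{\alpha/(\alpha-1)}}{(1-\rho)^{1/(\alpha-1)}}.
$$

The right side is the leading term in Theorem 2 of Bandi et al. (2015). All our steady-state upper bounds remain valid with it in place of $\widehat W$. Their formula thus bounds the stochastic queue up to explicit constants, with no iterated logarithm.

**(b) Kingman's bound.** With $\alpha=2$ and $\Gamma_a+\Gamma_s$ centered normal of variance $\sigma^2$, four times the mean of the closed form is $\lambda\sigma^2/(2(1-\rho))$. This is exactly Kingman's expression. So the factor 4 also appears in the Brownian model.

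**(c) Power tails.** Suppose $\mathbb P(\widehat W>x)\le Cx^{-\gamma}$ for all $x>0$, with $0<\gamma<1$. Theorem 3 then gives

$$
\mathbb P(W>x)\le\Big(\frac7{1-\gamma}+\frac2\gamma\Big)Cx^{-\gamma}\qquad\text{for all }x>0.
$$

The loss depends neither on the level $x$ nor on the load.

## 5. Tightness and Scope

### 5.1. Optimality of the Constants

**Theorem 5 (Optimal Constants).** *For each $0<r\le1$, the supremum of $\mathbb EW^r/\mathbb E\widehat W^r$ over stable M/GI/1 queues with bounded service times equals $(1+1/r)^{1+r}$. In particular, the constants in Theorems 1 and 4 cannot be reduced.*

*Proof of Theorem 5.* The upper bound is given by Theorems 1 and 4.

For the lower bound, let $\mathbb P(X>x)=x^{-1-r}$ for $x\ge1$. Take Poisson arrivals with $1/\lambda=\mathbb EX+1$ and service times distributed as $X\wedge L$. We let $L\to\infty$.

**(a) The stochastic queue.** By the Pollaczek–Khinchine formula, $W$ is a geometric sum of equilibrium service times. The probability that some summand exceeds $x$ gives, for $1\le x\le L$,

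$$
\mathbb P(W>x)\ge\frac{I(x)}{1+L^{-r}/r+I(x)},\qquad I(x)=\frac{x^{-r}-L^{-r}}r.
$$

Integrating against $rx^{r-1}dx$ yields $\mathbb EW^r\ge(1-o(1))\log L$.

**(b) The robust estimate.** Fix $\varepsilon\in(0,1)$, and let $q_k^*$ be the quantile function of a sum of $k$ untruncated copies of $X$. Then $\widehat W\le W^*+\Delta$, where

$$
W^*=\sup_{k\ge0}\{q_k^*(U)-k(1/\lambda-\varepsilon)\},\qquad \Delta=\sup_{k\ge0}\{k(1/\lambda-\varepsilon)-q_k^a(V)\}.
$$

Neither variable depends on $L$. As in Proposition 1, the tail of each supremum is the supremum of the individual tails. Chernoff's bound then shows that $\Delta$ has an exponentially decaying tail.

For $W^*$ we use the large deviation theorem for regularly varying tails of index greater than one. For untruncated copies $X_i$ and each $\gamma>0$,

$$
\mathbb P\Big(\sum_{i=1}^kX_i-k\,\mathbb EX>y\Big)\sim k\,\mathbb P(X>y)\quad\text{as }y\to\infty,\text{ uniformly in }1\le k\le y/\gamma.
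$$

See Ng et al. (2004) for large $k$; bounded $k$ is covered by subexponentiality. As $x\to\infty$, we obtain

$$
\mathbb P(W^*>x)\le(1+o(1))\sup_{k\ge1}\frac{k}{(x+(1-\varepsilon)k)^{1+r}}\le\frac{1+o(1)}{1-\varepsilon}\cdot\frac{r^r}{(1+r)^{1+r}}\,x^{-r}.
$$

By subadditivity of $y^r$, as $L\to\infty$,

$$
\mathbb E(\widehat W\wedge L)^r\le\mathbb E(W^*\wedge L)^r+\mathbb E\Delta^r\le\frac{1+o(1)}{1-\varepsilon}\Big(\frac r{1+r}\Big)^{1+r}\log L.
$$

It remains to bound the part above $L$. Write $\rho_L$ for the load, which stays bounded away from one. The Pollaczek–Khinchine moment formulas give

$$
\mathbb EW=\frac{\lambda\,\mathbb E(X\wedge L)^2}{2(1-\rho_L)},\qquad \mathbb EW^2=2(\mathbb EW)^2+\frac{\lambda\,\mathbb E(X\wedge L)^3}{3(1-\rho_L)}=O(L^{2-r}).
$$

By Proposition 1, $\mathbb E[\widehat W^r;\ \widehat W>L]\le L^{r-2}\,\mathbb EW^2=O(1)$.

Comparing (a) and (b), and then letting $\varepsilon\downarrow0$, proves the lower bound. For $r=1$, letting $n\to\infty$ shows that no constant below 4 works for all finite horizons either. □

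Taking $\beta=1/r$ in (12) bounds the moment ratio by $(1+o(1))/r$ as $r\downarrow0$, uniformly over all stable GI/GI/1 queues. By Theorem 5, this is asymptotically optimal without any failure rate assumption.

### 5.2. Networks and Dependent Arrivals

Consider two stations in tandem, with one arrival per unit time. Service at station 1 is i.i.d. exponential with mean $1/2$. Service at station 2 takes exactly $1-\varepsilon$, where $0<\varepsilon<1$.

**Proposition 4.** *As $\varepsilon\downarrow0$, the steady-state mean end-to-end time and the steady-state mean wait at station 2 tend to infinity. However, the following two robust estimates stay bounded.*

**(a)** *The worst-case end-to-end time when every block of $k$ consecutive services at station 1 sums to at most $q_k^s(u)$, averaged over $u$.*

**(b)** *The estimate $\mathbb E\widehat W$ for station 2, computed from the quantiles of sums of its stationary inter-arrival times.*

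*Proof of Proposition 4.* Iterating Lindley's recursion at both stations, the end-to-end time of job $n$ is

$$
\max_{0\le j\le l\le n}\Big\{2+\sum_{i=j}^l(X_i-1)-(n-l+1)\varepsilon\Big\}.
$$

Taking $j=l$ shows that it is at least $\max_l\{X_l-(n-l)\varepsilon\}$. For $n\ge1/\varepsilon$, its mean is therefore at least the expected maximum of $\lfloor1/\varepsilon\rfloor$ exponential variables, minus one. This diverges. The stationary time $S$ spent at station 1 has a finite mean that does not depend on $\varepsilon$. So the mean wait at station 2 diverges as well.

In (a), the worst case is at most $2+\sup_{k\ge0}\{q_k^s(u)-k\}$. By Proposition 1, applied to station 1, its average is at most $2+\mathbb ES$.

In (b), a sum of $k$ consecutive inter-arrival times at station 2 equals $k+S_i-S_{i-k}$, where $S_i$ is the time job $i$ spends at station 1. This is at least $k-S_{i-k}$. Hence $k-q_k^a(V)$ is almost surely at most the $V$-quantile of $S$, for every $k$. Since the service sums equal $k(1-\varepsilon)$, we get $\mathbb E\widehat W\le\mathbb ES$. □

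## 6. Concluding Remarks

For the GI/GI/1 queue, calibrating each constraint separately and averaging the worst case loses at most a factor four in the mean. This holds at every load and horizon, and four is best possible. Comparable steady-state bounds hold for all positive moments. The guarantee does not rest on sample paths lying in the uncertainty set. It comes from the ladder structure of the random walk, and Proposition 4 shows that it can fail once that structure is lost.

Two questions about constants remain open. We have not determined the best factor for moments of order $r>1$. We also do not know whether $(1+1/r)^{1+r}$ remains valid for $r<1$ without the failure rate assumption of Theorem 4.

## References

C. Bandi, D. Bertsimas, and N. Youssef. Robust queueing theory. *Operations Research*, 63:676–700, 2015.

C. Bandi, D. Bertsimas, and N. Youssef. Robust transient analysis of multi-server queueing systems and feed-forward networks. *Queueing Systems*, 89:351–413, 2018.

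D. Bertsimas, D. Gamarnik, and A. Rikun. Performance analysis of queueing networks via robust optimization. *Operations Research*, 59:455–466, 2011.

N. Etemadi. On some classical results in probability theory. *Sankhyā A*, 47:215–221, 1985.

W. Feller. *An Introduction to Probability Theory and Its Applications*, Volume II, second edition. Wiley, 1971.

M. Kac. Toeplitz matrices, translation kernels and a related problem in probability theory. *Duke Mathematical Journal*, 21:501–509, 1954.

J. F. C. Kingman. Some inequalities for the queue GI/G/1. *Biometrika*, 49:315–324, 1962.

M. J. Klass. Maximizing $E\max_{1\le k\le n}S_k^+/ES_n^+$: A prophet inequality for sums of i.i.d. mean zero variates. *Annals of Probability*, 17:1243–1247, 1989.

D. V. Lindley. The theory of queues with a single server. *Proceedings of the Cambridge Philosophical Society*, 48:277–289, 1952.

K. W. Ng, Q. Tang, J.-A. Yan, and H. Yang. Precise large deviations for sums of random variables with consistently varying tails. *Journal of Applied Probability*, 41:93–107, 2004.

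I. Norros. A storage model with self-similar input. *Queueing Systems*, 16:387–396, 1994.

K. Sato. *Lévy Processes and Infinitely Divisible Distributions*. Cambridge University Press, 1999.

F. Spitzer. A combinatorial lemma and its application to probability theory. *Transactions of the American Mathematical Society*, 82:323–339, 1956.

F. W. Steutel. *Preservation of Infinite Divisibility under Mixing and Related Topics*. Mathematisch Centrum, Amsterdam, 1970.

W. Whitt and W. You. Using robust queueing to expose the impact of dependence in single-server queues. *Operations Research*, 66:184–199, 2018.

W. You. Robust queueing for single-server queues with abandonment. arXiv:2603.00982, 2026.
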